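# Vote Elicitation with Personalized Thresholds: Tight Sample Bounds and Multi-round Tradeoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Boutilier showed that, with $m$ alternatives, $O(\log m)$ sampled profiles suffice to choose one ballot length that keeps minimax regret low with high probability. We show that samples of the same order suffice to compete with all $m^n$ ways of giving each of $n$ voters her own ballot length. For every positional scoring rule, and for maximin, the learned protocol costs no more than the best one, and its regret tolerance is larger by only a prescribed slack $\gamma$. At fixed confidence it needs $O(\gamma^{-2}\log m)$ profiles, however many voters there are and however their preferences are correlated. For Borda we prove a matching lower bound, and we show that without slack $\Theta(n\log m)$ profiles are necessary and sufficient. The upper bound extends to multi-round schedules, with no dependence on the number of rounds.

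**Keywords:** social choice, preference elicitation, minimax regret, sample complexity.

## 1 Introduction

Many voting rules are defined on complete rankings, but a good winner can often be certified from short prefixes. A designer with data on similar elections can try to learn how long these prefixes should be.

Lu and Boutilier [13] gave a distribution-free guarantee for this task. Let $k^*$ be the least $k$ for which top-$k$ ballots give minimax regret at most $\varepsilon$ with probability at least $1-\delta$. Their Theorem 1 uses

$$t\ \ge\ \frac1{2\xi^2}\ln\frac{2(m-2)}\eta \tag{1}$$

sampled profiles. With probability $1-\eta$, it finds a threshold $\hat k\le k^*$ that fails with probability less than $\delta+2\xi$. All voters receive the same query in a single round, which can be far more expensive than treating voters differently. Their union bound also applies to voter-specific thresholds, but then $\log m$ becomes $n\log m$. They leave other query classes and multi-round protocols as open directions.

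In this paper we strengthen the theorem so that the learned protocol competes with *all personalized thresholds*, under any cost function. Each of our sample bounds has order $\frac{\delta+\xi}{\xi^2}\big(d+\ln\frac1\eta\big)$, with $d$ as follows.

| Thresholds | Regret slack | Upper bound on $d$ | Lower bound on $d$ (Borda) |
|---|---|---|---|
| common | none | $0$ | – |
| personalized | none | $n\ln m$ | $n\ln m$ |
| personalized | $\gamma$ | $\gamma^{-2}\ln(m/\xi)$ | $\gamma^{-2}\ln(\gamma m)$, for large $n$ |

The first two upper bounds follow from classical arguments, and we include them for comparison. Our main result is the third, which holds for all positional scoring rules and for maximin. We also prove both lower bounds. The first shows that the slack cannot be dropped. The second shows that our bound is optimal up to an absolute constant when $m\ge\max\{\gamma^{-2},\xi^{-1}\}$ and $n$ is large. Finally, the same number of samples suffices to learn a multi-round schedule whose expected cost is within a factor $1+2\xi/\delta$ of the best.

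## 2 Background

We review the voting model, earlier work on elicitation, and the tools used in the proofs.

### 2.1 Voting Rules

There are $n$ voters and $m\ge3$ alternatives. Voter $\ell$ has a ranking $v_\ell$ that puts alternative $a$ in position $v_\ell(a)$. A *profile* is a tuple $\mathbf v=(v_1,\dots,v_n)$. A rule selects an alternative of largest score $s(a,\mathbf v)$, and we scale scores to lie in $[0,1]$.

A *positional scoring rule* has weights $1\ge\alpha_1\ge\dots\ge\alpha_m\ge0$ and scores $s(a,\mathbf v)=\frac1n\sum_\ell\alpha_{v_\ell(a)}$. *Borda* uses $\alpha_i=(m-i)/(m-1)$. The *maximin* score of $a$ is the minimum, over $b\ne a$, of the fraction of voters who prefer $a$ to $b$.

### 2.2 Vote Elicitation

Let $C(\mathbf p)$ be the set of completions of a partial profile $\mathbf p$. Pairwise max regret and minimax regret [12] are

$$PMR(a,b,\mathbf p)=\max_{\mathbf v\in C(\mathbf p)}\big(s(b,\mathbf v)-s(a,\mathbf v)\big),\qquad MMR(\mathbf p)=\min_a\max_b PMR(a,b,\mathbf p).$$

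Additional information never increases $MMR$.

In the worst case, finding a Borda winner takes as much communication, up to a constant factor, as collecting full rankings [6]. Kalech et al. [11] study elicitation in a fixed number of rounds empirically. Oren, Filmus and Boutilier [16] and Filmus and Oren [8] bound the common threshold under models such as impartial culture and Mallows. Shah and Yu [19] allow voter-specific depths and compare online elicitation with the best depths in hindsight. These works do not address how many samples are needed to learn such depths.

### 2.3 Learning from Sampled Profiles

Learning a common threshold is quantile estimation, so the $\ln m$ in (1) can be removed using tolerance limits [21] or the Dvoretzky–Kiefer–Wolfowitz inequality [15]. Learning personalized thresholds is a chance-constrained program. Bounds for finite feasible sets [14] then give the factor $n\ln m$.

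Trading a margin for dimension is a standard idea in learning theory [2, 4]; see [1, 3] for recent refinements. The closest results concern maxima and other sup-norm Lipschitz functions of many predictors [9, 17]. Those general bounds carry additional logarithmic factors, so we give a direct argument. It uses double sampling as in [4], sampling from an average as in [18], and chaining and packing in the manner of Dudley [7].

We also use a theorem of Charikar et al. [5, Theorem 2]. It follows with a larger constant from the earlier work of Jiang, Munagala and Wang [10].

**Committee theorem.** *Suppose $n$ voters strictly rank a finite set $X$, and let $r\ge1$ be an integer. There is a set $Y\subseteq X$ with $|Y|\le r$ such that, for every $x\in X$, at most $10n/r$ voters prefer $x$ to all members of $Y$.*

Throughout, $c_0,C_1,C_2,\dots$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are positive and absolute.

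## 3 A Regret-based Model of Personalized Elicitation

A *depth vector* $\mathbf k\in\{0,\dots,m-1\}^n$ asks voter $\ell$ for her top $k_\ell$ alternatives. It produces the truncated profile $\mathbf v[\mathbf k]$. The designer fixes a set $\mathcal K$ of admissible vectors, containing $(m-1,\dots,m-1)$, and an arbitrary cost function $c$ on $\mathcal K$.

Profiles come from an unknown distribution $P$. Put

$$f_\varepsilon(\mathbf k)=P\big[MMR(\mathbf v[\mathbf k])>\varepsilon\big],$$

and let $\mathbf k^*$ be a cheapest admissible vector with $f_\varepsilon(\mathbf k^*)\le\delta$. A learner is *correct with slack $\gamma$* if, for every $P$, with probability at least $1-\eta$ its output satisfies

$$c(\hat{\mathbf k})\le c(\mathbf k^*)\qquad\text{and}\qquad f_{\varepsilon+\gamma}(\hat{\mathbf k})<\delta+2\xi. \tag{2}$$

The guarantee of [13] is the case of constant vectors, cost $\sum_\ell k_\ell$, and $\gamma=0$.

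Our main bound needs one property of the rule. A *fact* is a set $F$ of rankings, and a partial vote *entails* $F$ if all its completions lie in $F$. Let $\tau_F(\mathbf p)$ be the fraction of votes in $\mathbf p$ that entail $F$. A rule is an *$M$-tally rule* if there is a set $\mathcal F$ of at most $M$ facts such that all truncated profiles satisfy

$$|MMR(\mathbf p)-MMR(\mathbf p')|\le2\max_{F\in\mathcal F}|\tau_F(\mathbf p)-\tau_F(\mathbf p')|. \tag{3}$$

**Lemma 1.** *Positional scoring rules and maximin are $m^4$-tally rules.*

*Proof.* It suffices to prove (3) for $PMR(a,b,\cdot)$ with $a\ne b$.

For a positional rule, let $u_0<\dots<u_q$ be the values of $\alpha_i-\alpha_{i'}$. Then $q<m^2$ and $u_q-u_0\le2$. Put $F_{abj}=\{v:\alpha_{v(b)}-\alpha_{v(a)}\le u_j\}$. Each vote is completed separately, so

$$PMR(a,b,\mathbf p)=u_q-\sum_{j<q}(u_{j+1}-u_j)\,\tau_{F_{abj}}(\mathbf p).$$

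For maximin, complete each ballot with $b$ as high and $a$ as low as possible. In this completion, a comparison $x\succ b$ or $a\succ x$ holds only if it was entailed. Hence

$$PMR(a,b,\mathbf p)=\min_{x\ne b}\big(1-\tau_{x\succ b}(\mathbf p)\big)-\min_{x\ne a}\tau_{a\succ x}(\mathbf p).$$

Both expressions are 2-Lipschitz in the tallies. ∎

For Borda we also need the explicit form of regret (cf. [12]). The unscaled points that $a$ is known to win, and that $b$ is known to lose, are

$$\lambda(a)=\sum_\ell(m-v_\ell(a))\mathbf 1[v_\ell(a)\le k_\ell],\qquad \mu(b)=\sum_\ell\min\{v_\ell(b)-1,k_\ell\}.$$

Completing with $b$ high and $a$ low gives

$$MMR(\mathbf v[\mathbf k])=\max\Big\{0,\ 1-\frac{G}{n(m-1)}\Big\},\qquad G=\max_a\min_{b\ne a}\big(\lambda(a)+\mu(b)\big). \tag{4}$$

The following variant of an example in [19] shows that personalization can save an arbitrarily large factor, even when slack is allowed. Let $4/m\le\rho\le1/8$. A fraction $\rho$ of the voters end their rankings with $a,b$. The rest begin with $a,b$ and split evenly between two opposite orders of the other alternatives.

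Ask the minority for full rankings, and ask the majority to depth $\lceil3\rho m\rceil$. Then $\lambda(a)\ge(1-\rho)n(m-1)$, and $\mu(x)\ge\rho n(m-1)$ for all $x\ne a$. So regret is zero at average depth at most $4\rho m+1$. In contrast, any common depth $k\le m/2$ has $G\le(1-\rho/2)nm$, as one sees by opposing $a$ with $b$ and every other alternative with $a$. Its regret therefore exceeds $\rho/4$.

## 4 Probably Approximately Correct Personalized Protocols

The learner follows the empirical method of [13], using half of the slack.

- (a) Fix $\varepsilon\ge0$, $\gamma\in[0,1]$, $\eta\in(0,1)$, and $\delta,\xi>0$ with $\delta+2\xi\le1$.
- (b) Draw $t$ independent profiles from $P$. Let $\hat f(\mathbf k)$ be the fraction of them with $MMR(\mathbf v[\mathbf k])>\varepsilon+\gamma/2$.
- (c) Return a cheapest $\hat{\mathbf k}\in\mathcal K$ with $\hat f(\hat{\mathbf k})\le\delta+\xi$.

**Theorem 1.** *This learner is correct with slack $\gamma$ under either of the following conditions.*

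*(i) The rule is arbitrary, $\mathcal K$ is a union of $w$ chains in the coordinatewise order, and*

$$t\ge\frac{2\sigma}{\xi^2}\ln\frac{w+1}\eta,\qquad\text{where }\sigma=\min\{1/4,\ \delta+2\xi\}.$$

*(ii) The rule is an $M$-tally rule, $\mathcal K$ is arbitrary, $\gamma>0$, and*

$$t\ge C_1\frac{\delta+\xi}{\xi^2}\Big(\frac1{\gamma^2}\ln\frac M\xi+\ln\frac1\eta\Big). \tag{5}$$

The proof uses two lemmas about an $M$-tally rule. The first says that few depth vectors are needed to represent all of them on a given sample.

**Lemma 2.** *Fix profiles $\mathbf v_1,\dots,\mathbf v_T$ and $\theta,\rho\in(0,1/2]$. Call $\mathbf k$ and $\mathbf k'$ close if*

$$\max_{F\in\mathcal F}|\tau_F(\mathbf v_i[\mathbf k])-\tau_F(\mathbf v_i[\mathbf k'])|\le\theta$$

*for all but at most $\rho T$ indices $i$. There is a set $\mathcal N$ of depth vectors such that every depth vector is close to a member of $\mathcal N$, and*

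$$\ln|\mathcal N|=O\big(\theta^{-2}\ln(M/\rho)+\theta^{-1}\ln(2T)\big).$$

*Proof.* Let $X=\{1,\dots,T\}\times\mathcal F$. For $x=(i,F)$, let $x_\ell$ be the least depth at which voter $\ell$'s ballot in $\mathbf v_i$ entails $F$, or $\infty$ if there is none. The corresponding tally is

$$\tau_x(\mathbf k)=\frac1n\sum_\ell\mathbf 1[x_\ell\le k_\ell].$$

*Rounding.* Fix $\mathbf k$ and form an auxiliary election with candidate set $X$. Voter $\ell$ first lists the candidates with $x_\ell\le k_\ell$, in decreasing order of $x_\ell$, and then all the others. Ties are broken arbitrarily.

Put $L=\lceil\log_2(4/\theta)\rceil$. For $1\le j\le L$, apply the committee theorem with $r_j=10\cdot2^j$ to obtain $Y_j$. Set $Y_0=\emptyset$ and define

$$k^j_\ell=\max\big(\{0\}\cup\{y_\ell:y\in Y_j,\ y_\ell\le k_\ell\}\big).$$

If $k^j_\ell<x_\ell\le k_\ell$, then voter $\ell$ prefers $x$ to every member of $Y_j$. Therefore

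$$|\{\ell:k^j_\ell<x_\ell\le k_\ell\}|\le2^{-j}n\qquad(x\in X,\ 0\le j\le L).$$

In particular, $|\tau_x(\mathbf k)-\tau_x(\mathbf k^L)|\le\theta/4$. Also, for each $x$, the increment

$$\Delta_j(x,\ell)=\mathbf 1[x_\ell\le k^j_\ell]-\mathbf 1[x_\ell\le k^{j-1}_\ell]$$

is nonzero for at most $3\cdot2^{-j}n$ voters.

*Sampling.* Put $g=272\,\theta^{-2}\ln(8M/\rho)$ and $g_j=\lceil g2^{-j/2}\rceil$. Draw independent uniform voters $\ell_{j,u}$, for $1\le j\le L$ and $1\le u\le g_j$. The same draw is used for every $\mathbf k$. The estimate

$$\tilde\tau_x(\mathbf k)=\tau_x(\mathbf 0)+\sum_{j=1}^L\frac1{g_j}\sum_{u=1}^{g_j}\Delta_j(x,\ell_{j,u})$$

has mean $\tau_x(\mathbf k^L)$ and variance at most $\sum_j3\cdot2^{-j}/g_j\le8/g$. Since $2^L<8/\theta$, each centered summand has absolute value at most $2/g_L\le6/(g\sqrt\theta)$. Bernstein's inequality gives

$$\Pr\big[|\tilde\tau_x(\mathbf k)-\tau_x(\mathbf k^L)|>\theta/4\big]\le2\exp\Big(-\frac{\theta^2/16}{16/g+\sqrt\theta/g}\Big)\le\frac\rho{4M}.$$

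Call the draw *good for $\mathbf k$* if at most $\rho T/2$ indices $i$ have some $x=(i,F)$ with $|\tilde\tau_x(\mathbf k)-\tau_x(\mathbf k)|>\theta/2$. The expected number of such indices is at most $\rho T/4$. By Markov's inequality, the draw is good for $\mathbf k$ with probability at least $1/2$.

*Counting.* Fix a draw. The array $(\tilde\tau_x(\mathbf k))_{x\in X}$ is determined by the pairs $(k^j_\ell,k^{j-1}_\ell)$ at the voters $\ell=\ell_{j,u}$. There are at most $(TM+1)^{r_j}$ choices of $Y_j$. Given the committees, each pair at level $j$ has at most $(r_j+1)^2$ values. So the logarithm of the number of arrays is at most

$$\sum_{j=1}^L\big(r_j\ln(TM+1)+2g_j\ln(r_j+1)\big)=O\big(\theta^{-1}\ln(TM+1)+g\big).$$

Here we used $\sum_j j2^{-j/2}<\infty$ and $L^2=O(g)$.

Let $\mathcal N$ be a maximal set of depth vectors no two of which are close. Some draw is good for at least half of $\mathcal N$. If the draw is good for two vectors with the same array, those vectors are close. Hence $|\mathcal N|$ is at most twice the number of arrays. By maximality, every vector is close to a member of $\mathcal N$. ∎

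**Lemma 3.** *Put $\beta=\xi/(3(\delta+2\xi))$ and $\zeta=\xi/3$. Under condition (ii), with probability at least $1-\eta/2$,*

$$\hat f(\mathbf k)\ge(1-\beta)f_{\varepsilon+\gamma}(\mathbf k)-\zeta\quad\text{for all }\mathbf k. \tag{6}$$

*Proof.* Write $f=f_{\varepsilon+\gamma}$, and let $E$ be the event that (6) fails. Draw a second sample $\mathbf v'_1,\dots,\mathbf v'_t$, and let $f'(\mathbf k)$ be the fraction of it with regret above $\varepsilon+\gamma$. For fixed $\mathbf k$, Chebyshev's inequality gives

$$\Pr\big[f'<(1-\beta/2)f-\zeta/2\big]\le\frac{4f}{t(\beta f+\zeta)^2}\le\frac1{t\beta\zeta}\le\frac12.$$

Apply this to a vector violating (6), conditionally on the first sample. We obtain $\Pr[E]\le2\Pr[E']$, where $E'$ is the event that some $\mathbf k$ has

$$(1-\beta/2)f'(\mathbf k)-\hat f(\mathbf k)>\zeta/2.$$

The joint law of the samples is unchanged if each pair $\mathbf v_i,\mathbf v'_i$ is swapped independently with probability $1/2$. Fix the $2t$ profiles, so that only the swaps are random. Take $\mathcal N$ from Lemma 2 with $T=2t$, $\theta=\gamma/8$ and $\rho=\zeta/8$.

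Suppose $\mathbf k$ witnesses $E'$, and let $\mathbf k'\in\mathcal N$ be close to it. Put $\chi(\mathbf v)=\mathbf 1[MMR(\mathbf v[\mathbf k'])>\varepsilon+3\gamma/4]$. By (3), all but at most $\zeta t/4$ of the $2t$ profiles satisfy

$$\mathbf 1[MMR(\mathbf v[\mathbf k])>\varepsilon+\gamma]\le\chi(\mathbf v)\le\mathbf 1[MMR(\mathbf v[\mathbf k])>\varepsilon+\gamma/2].$$

Thus $\sum_iZ_i>\zeta t/4$, where $Z_i=(1-\beta/2)\chi(\mathbf v'_i)-\chi(\mathbf v_i)$.

For fixed $\mathbf k'$, the $Z_i$ are independent. Each is either a nonpositive constant or uniform on $\{-1,1-\beta/2\}$. In the latter case, Hoeffding's lemma gives $\mathbb E e^{\beta Z_i/2}\le e^{-\beta^2/8+\beta^2/8}=1$. Markov's inequality and a union bound then show that the conditional probability of $E'$ is at most $|\mathcal N|e^{-\beta\zeta t/8}$. Hence

$$\Pr[E]\le\exp\Big(C_2\big(\gamma^{-2}\ln(M/\xi)+\gamma^{-1}\ln t\big)-\beta\zeta t/8\Big).$$

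Now use $\ln t\le xt+\ln(1/x)$ with $x=\gamma\beta\zeta/(16C_2)$. Since $\beta\zeta\ge\xi^2/9$ and $\ln(1/\gamma)\le1/\gamma$, the exponent is at most

$$O\big(\gamma^{-2}\ln(M/\xi)\big)-\beta\zeta t/16.$$

As $\beta\zeta=\xi^2/(9(\delta+2\xi))$, condition (5) with $C_1$ large makes this at most $\ln(\eta/2)$. ∎

*Proof of Theorem 1.* For $p,q\in[0,\delta+2\xi]$, the Bernoulli divergence satisfies

$$\mathrm{KL}(q\|p)=\int_p^q\frac{q-x}{x(1-x)}\,dx\ge\frac{(q-p)^2}{2\sigma}.$$

By Chernoff's bound, $\hat f(\mathbf k^*)\le\delta+\xi$ except with probability $e^{-t\xi^2/(2\sigma)}$. On this event $c(\hat{\mathbf k})\le c(\mathbf k^*)$.

For (i), take in each chain the largest vector with $f_{\varepsilon+\gamma}\ge\delta+2\xi$, if there is one. It has $\hat f>\delta+\xi$ except with probability $e^{-t\xi^2/(2\sigma)}$, and then so does every smaller vector in the chain. A union bound over $w+1$ events proves (2).

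For (ii), condition (5) gives $e^{-t\xi^2/(2\sigma)}\le\eta/4$. When (6) holds, every vector with $f_{\varepsilon+\gamma}\ge\delta+2\xi$ has $\hat f\ge\delta+4\xi/3$ and is rejected. This proves (2). ∎

Three consequences are worth recording. First, for a common threshold $w=1$. Part (i) then gives the guarantee of [13] from a sample that is never larger than (1) and does not depend on $m$. For unrestricted depths one can take $w=m^{n-1}$.

Second, for the rules of Lemma 1 and fixed $\gamma,\delta,\xi$, the bound (5) is $O(\ln(m/\eta))$. This is the order of (1), although the benchmark now contains $m^n$ protocols.

Third, Lemmas 2 and 3 use only that a voter's information grows with her depth, and the positional case of Lemma 1 holds for arbitrary partial votes. So for positional rules, each voter may have her own fixed decision tree of questions that eventually determines her ranking, with $k_\ell$ counting the questions answered. This covers batches of pairwise comparisons, and (5) is unchanged.

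We turn to several rounds. A *schedule* is an increasing sequence $\Pi=(\mathbf k_1,\dots,\mathbf k_R)$ of depth vectors. When run with tolerance $\varepsilon$, it extends the ballots to depths $\mathbf k_r$ in round $r$. It stops after that round if $MMR\le\varepsilon$ or $r=R$.

Round $r$ has a charge $c_r\ge0$ determined by $\mathbf k_1,\dots,\mathbf k_r$, which may price both information and delay. By monotonicity, the schedule fails with probability $f_\varepsilon(\mathbf k_R)$ and has expected cost

$$\mathrm{cost}_\varepsilon(\Pi)=c_1+\sum_{r=2}^Rc_rf_\varepsilon(\mathbf k_{r-1}).$$

Fix any finite family of schedules that is closed under nonempty prefixes and contains one-round full elicitation. Let $\Pi^*$ minimize $\mathrm{cost}_\varepsilon$ subject to $f_\varepsilon(\mathbf k_R)\le\delta$. Define $\widehat{\mathrm{cost}}$ by replacing $f_\varepsilon$ with $\hat f$, and let $\hat\Pi$ minimize it subject to $\hat f(\mathbf k_R)\le\delta+\xi$. In both cases, break ties toward fewer rounds.

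**Theorem 2.** *Under condition (ii), the following holds with probability at least $1-\eta$. When run with tolerance $\varepsilon+\gamma$, the schedule $\hat\Pi$ fails with probability less than $\delta+2\xi$, and*

$$\mathrm{cost}_{\varepsilon+\gamma}(\hat\Pi)\le(1+2\xi/\delta)\,\mathrm{cost}_\varepsilon(\Pi^*).$$

*Proof.* Every nonfinal vector of $\Pi^*$ has $f_\varepsilon>\delta$, since otherwise a prefix would have been chosen. So the charge that $\Pi^*$ incurs after round one lies in $[0,\sum_{r\ge2}c_r]$ and has mean at least $\delta\sum_{r\ge2}c_r$. By the multiplicative Chernoff bound, its sample mean is at most $1+\xi/\delta$ times its mean, except with probability $e^{-t\xi^2/(2\delta+\xi)}\le\eta/4$. Raising the tolerance to $\varepsilon+\gamma/2$ can only lower this charge.

As in Theorem 1, $\Pi^*$ meets the empirical constraint except with probability $\eta/4$. Outside these two exceptional events,

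$$\widehat{\mathrm{cost}}(\hat\Pi)\le\widehat{\mathrm{cost}}(\Pi^*)\le\frac{\delta+\xi}\delta\,\mathrm{cost}_\varepsilon(\Pi^*).$$

Assume also (6), which bounds the failure probability as before. Every nonfinal vector of $\hat\Pi$ has $\hat f>\delta+\xi$, so at each such vector

$$f_{\varepsilon+\gamma}\le\frac{\hat f+\zeta}{1-\beta}\le\hat f\cdot\frac{\delta+4\xi/3}{\delta+\xi}\cdot\frac{\delta+2\xi}{\delta+5\xi/3}\le\hat f\cdot\frac{\delta+2\xi}{\delta+\xi}.$$

Thus $\mathrm{cost}_{\varepsilon+\gamma}(\hat\Pi)\le\frac{\delta+2\xi}{\delta+\xi}\widehat{\mathrm{cost}}(\hat\Pi)$. Multiplying the two factors finishes the proof. ∎

## 5 Lower Bounds

In this section the rule is Borda, all depth vectors are admissible, and $c(\mathbf k)=\sum_\ell k_\ell$. Learners may be randomized.

**Theorem 3.** *Let $\delta\le1/4$, $\xi\le1/16$ and $\eta\le1/8$. In each case below there is an $\varepsilon>0$ such that every learner that is correct with slack $\gamma$ needs*

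$$t\ge c_0\frac{\delta+\xi}{\xi^2}\Big(d+\ln\frac1\eta\Big).$$

*(a) $\gamma=0$, $n\ge210$, $m\ge260$, and $d=n\ln m$.*

*(b) $0<\gamma\le1/128$, $m\ge16/\gamma$, $n\ge C_3\gamma^{-4}\ln m$, and $d=\gamma^{-2}\ln(\gamma m)$.*

The statistical step uses the methods of Assouad and Le Cam (see [20]).

**Lemma 4.** *Suppose there are a budget $B$ and profiles $\mathbf v^\circ$ and $\mathbf v^{p,e}$, for $1\le p\le D$ and $e\in\{0,1\}$, with the following properties.*

*(A) For each $z\in\{0,1\}^D$, some vector of cost at most $B$ has minimax regret at most $\varepsilon$ on $\mathbf v^\circ$ and on every $\mathbf v^{p,z_p}$.*

*(B) For each $p$, every vector of cost at most $B$ has minimax regret above $\varepsilon+\gamma$ on $\mathbf v^{p,0}$ or on $\mathbf v^{p,1}$.*

*Then a bound of the form in Theorem 3 holds with $d=D$.*

*Proof.* Let $P_z$ give mass $(\delta+8\xi)/D$ to each $\mathbf v^{p,z_p}$, mass $\delta/D$ to each $\mathbf v^{p,1-z_p}$, and the rest to $\mathbf v^\circ$. We may reveal the label of each sample to the learner. By (A), $c(\mathbf k^*)\le B$.

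If the output costs at most $B$, use (B) to choose $\hat z_p$ so that its regret on $\mathbf v^{p,1-\hat z_p}$ exceeds $\varepsilon+\gamma$. Otherwise choose $\hat z$ arbitrarily. In the first case,

$$f_{\varepsilon+\gamma}(\hat{\mathbf k})\ge\delta+8\xi\,\|\hat z-z\|_1/D.$$

So (2) implies $\|\hat z-z\|_1<D/4$. A correct learner therefore has $\mathbb E\|\hat z-z\|_1\le3D/8$.

Put $u=(\sqrt{\delta+8\xi}-\sqrt\delta)^2$, so that $u\le64\xi^2/(\delta+8\xi)\le1/2$. If $z$ and $z'$ differ in one bit, the Hellinger affinity of $P_z$ and $P_{z'}$ is $1-u/D$. Their $t$-fold products thus have total variation distance at most $\sqrt{2tu/D}$. Averaging over $z$ gives

$$\mathbb E\|\hat z-z\|_1\ge\frac D2\Big(1-\sqrt{2tu/D}\Big).$$

Hence $t\ge D/(32u)$.

The learner also distinguishes the all-zero and all-one vectors $z$, with each error probability at most $\eta$. These distributions have affinity $1-u$. Le Cam's inequality gives $2\eta\ge\frac12(1-u)^{2t}\ge\frac12e^{-4ut}$, so $t\ge\ln(1/\eta)/(12u)$. The two bounds together prove the lemma. ∎

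Both constructions use an odd integer $J$, a power of two $H=2^h$, and distinguished alternatives $a_0,\dots,a_{H-1}$. We take $D=Jh$, write $p=(j,i)$, and read $z$ as a tuple $(y_1,\dots,y_J)$ of $h$-bit integers. In profile $\mathbf v^{(j,i),e}$, the *contenders* are the $a_y$ for which bit $i$ of $y$ equals $e$. In $\mathbf v^\circ$ all voters have the same ranking.

In each case we specify a number $G_1<n(m-1)$ and set $\varepsilon=1-G_1/(n(m-1))$. By (4), regret is at most $\varepsilon$ exactly when $G\ge G_1$.

*Proof of Theorem 3(a).* Let $J\ge21$ be the largest odd integer at most $n/10$. Let $H\ge2$ be the largest power of two at most $m/130$. Then $Jh=\Omega(n\ln m)$. Put $K=16H$ and $B=2JK+8JH=40JH$.

Divide the voters into $J$ *couples*, $8J$ *supporters*, and fewer than 20 *spare* voters. Fix two further alternatives $b_1,b_2$. Call every other non-contender a *filler*; there are at least $8K$ of these. Define $\mathbf v^{(j,i),e}$ as follows, with fillers in all unspecified positions.

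- The first member of couple $j$ begins with $b_1,b_2$ and puts each contender $a_y$ in position $K+y$. The second begins with $b_2,b_1$ and puts $a_y$ in position $K-y$.
- The other couples are split into equal halves $q=1,2$. Half $q$ puts $b_q$ first, $b_{3-q}$ in position $2K+1$, and the contenders last. These voters form four equal classes, by half and by place in the couple. The classes use disjoint sets of fillers in positions $2,\dots,2K$. Spare voters copy one of these ballots.
- Supporters are also split into equal halves. Half $q$ lists $b_q$, the contenders, the fillers, and $b_{3-q}$, in that order. Within each half, $2J$ voters use fixed orders of the contenders and of the fillers, and $2J$ reverse both orders.

Every contender receives $\Lambda=4J(2m-H/2-3)\ge8J(m-H)$ Borda points from the supporters. Every other alternative receives at most $4Jm$ from them. Put

$$G_1=\Lambda+2(m-K)+B/2-K+1,$$

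and note that $\Lambda\le G_1\le9Jm<10J(m-1)$.

*Property (A).* Ask each couple $j$ to depths $(K+y_j,K-y_j)$, supporters to depth $H$, and spare voters nothing. The cost is $B$. On $\mathbf v^\circ$ we have $G\ge10J(m-1)$.

In a profile $\mathbf v^{(j,i),e}$ where $a_{y_j}$ is a contender,

$$\lambda(a_{y_j})=\Lambda+2(m-K),\qquad\mu(b_1)=\mu(b_2)=B/2-K+1.$$

Every alternative other than $b_1,b_2$ is unlisted in at least three of the four classes. It therefore has $\mu\ge\frac32(J-1)(K-H)\ge B/2$. So $G\ge G_1$.

*Property (B).* Suppose $c(\mathbf k)\le B$ and $G\ge G_1$ on $\mathbf v^{(j,i),e}$. A non-contender $a$ has $\lambda(a)+\mu(b)\le7Jm+B<\Lambda$ for every $b$. So some contender $a_y$ attains $G$, and

$$G\le\lambda(a_y)+\tfrac12\big(\mu(b_1)+\mu(b_2)\big).$$

A supporter contributes to the right side at most her points for $a_y$ plus $k_\ell/2$. A spare voter, or a member of a couple other than $j$, contributes at most $k_\ell/2$. This is immediate if she does not list $a_y$. If she does, then $k_\ell>m-H$ and her contribution is at most $H+K\le k_\ell/2$.

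Writing $k',k''$ for the depths of couple $j$, we get

$$G\le\Lambda+\tfrac12(B-k'-k'')+1+(m-K-y)\mathbf 1[k'\ge K+y]+(m-K+y)\mathbf 1[k''\ge K-y].$$

Since $m-K-H>K$, reaching $G_1$ requires both indicators to equal one. It then also requires $k'+k''\le2K$. Hence $k'=K+y$, and $e$ is bit $i$ of $k'-K$. This cannot hold for both values of $e$, so Lemma 4 applies. ∎

*Proof of Theorem 3(b).* Let $J$ be the largest odd integer at most $(128\gamma)^{-2}$. Let $H\ge2$ be the largest power of two at most $\gamma m/8$. Then $Jh=\Omega(\gamma^{-2}\ln(\gamma m))$. Put

$$K=\lfloor m/2\rfloor,\qquad\kappa=\frac1{8\sqrt J},\qquad\nu=\frac\kappa{20}.$$

We have $\kappa\ge16\gamma$ and $H\le\kappa K/40$. With $Q=\lceil n/3\rceil$, take $2Q$ supporters and $N=n-2Q$ *main* voters. For large $C_3$, we have $n/4\le N\le Q\le3N/2$.

Give each main voter signs $o_\ell$ and $\omega_\ell(j,y)$, for $1\le j\le J$ and $0\le y<H$. Let $W_z$ be the set of main voters with $\sum_j\omega_\ell(j,y_j)>0$. We choose the signs so that the following hold for all $z$ and $j$.

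1. $|W_z|\le(\frac12+\nu)N$.
2. At least $(\frac14+\kappa-\nu)N$ members of $W_z$ have $\omega_\ell(j,y_j)=1$.
3. For each $y\ne y_j$, at least $(\frac14-\nu)N$ members of $W_z$ have $\omega_\ell(j,y)=-1$.
4. Each value of $o_\ell$ occurs at least $(\frac14-\nu)N$ times in $W_z$.

To see that such signs exist, draw them independently and uniformly. The relevant probability for one voter is $1/2$ in item 1 and $1/4$ in items 3 and 4. In item 2 it is

$$\frac14+\frac14\binom{J-1}{(J-1)/2}2^{-(J-1)}\ge\frac14+\kappa.$$

There are $H^J(JH+3)$ conditions. By Hoeffding's inequality, each fails with probability at most $e^{-2N\nu^2}$. A union bound succeeds once $N$ exceeds a large constant times $J^2h$, which our assumption on $n$ ensures.

In $\mathbf v^{(j,i),e}$, call the non-contending $a_y$ *rivals*, and call the remaining $m-H$ alternatives fillers. Main voter $\ell$ places $a_y$

- in the last $H$ positions, if $\omega_\ell(j,y)=-1$;
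- in positions $K-H+1,\dots,K$, if $\omega_\ell(j,y)=1$ and $a_y$ is a contender;
- in the first $H$ positions, if $\omega_\ell(j,y)=1$ and $a_y$ is a rival.

Fillers occupy her other positions, in a fixed order or its reverse according to $o_\ell$. Supporters list the contenders, then the fillers, then the rivals. Half of them use each order of the fillers. Put

$$B=(\tfrac12+\nu)NK+2QH,\qquad G_1=2Qm+(\tfrac12+\kappa-2\nu)NK-3QH.$$

*Property (A).* Ask $W_z$ to depth $K$, supporters to depth $H$, and everyone else nothing. By item 1 the cost is at most $B$. Item 4 gives $|W_z|\ge0.48N$, so on $\mathbf v^\circ$,

$$G\ge(m-1)(2Q+|W_z|)>2Q(m-1)+\tfrac58NK\ge G_1.$$

This also shows $G_1<n(m-1)$.

Now consider a profile $\mathbf v^{(j,i),e}$ in which $a=a_{y_j}$ is a contender. Item 2 gives

$$\lambda(a)\ge2Q(m-H)+(\tfrac14+\kappa-\nu)NK.$$

Every $b\ne a$ has $\mu(b)\ge(\frac14-\nu)N(K-H)$. For $b=a_y$ this follows from item 3. For a filler it follows from item 4, because one of the two orders puts at least $(m-H-1)/2\ge K-H$ fillers before it. Adding the two bounds gives $G\ge G_1$.

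*Property (B).* Put $G_2=2Qm+B+3NH$. Then

$$G_1-G_2=\tfrac{17}{20}\kappa NK-5QH-3NH>\tfrac12\kappa NK\ge\gamma n(m-1).$$

So it suffices to show that no vector of cost at most $B$ has $G>G_2$ on both profiles of a pair. Suppose one does, and mark quantities in the two profiles with superscripts 0 and 1.

A non-contender receives at most $Qm$ points from supporters and at most $Nm\le Qm$ from main voters. Since $\mu\le B$, the maxima in (4) must be attained by contenders, say $a_y$ in profile 0 and $a_{y'}$ in profile 1. Each is a rival in the other profile. Opposing each with the other and regrouping gives

$$G^0+G^1\le\big(\lambda^0(a_y)+\mu^1(a_y)\big)+\big(\lambda^1(a_{y'})+\mu^0(a_{y'})\big).$$

We bound each voter's contribution to the first bracket.

- A supporter contributes at most $m+k_\ell$.
- A main voter with $\omega_\ell(j,y)=-1$ contributes at most $H+k_\ell$.
- A main voter with $\omega_\ell(j,y)=1$ contributes at most $H$ to $\mu^1$. She contributes to $\lambda^0$ only if $k_\ell>K-H$, and then by at most $K+H\le k_\ell+2H$.

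The first bracket is therefore at most $2Qm+B+3NH=G_2$. By symmetry so is the second, which is a contradiction. Lemma 4 now applies. ∎

Part (a) matches Theorem 1(i) with $w=m^{n-1}$. Part (b) matches Theorem 1(ii) when $m\ge\max\{\gamma^{-2},\xi^{-1}\}$, since both logarithms then have order $\ln m$. In these ranges, and in the worst case over $\varepsilon$, the sample complexity is determined up to an absolute constant.

## 6 Concluding Remarks

A sample of logarithmic size, which [13] uses to choose one ballot length, is enough to choose a length for every voter and a schedule with any number of rounds. The price is a fixed slack in regret. For Borda, removing the slack raises the sample complexity from $\Theta(\gamma^{-2}\log m)$ to $\Theta(n\log m)$.

Several questions remain. Our results count samples, and we give no efficient algorithm for step (c). The bounds with slack do not match when $m$ or $n$ is small relative to the accuracy parameters. For rules with discontinuous scores, such as Copeland, we have only Theorem 1(i). Finally, a schedule adapts to the answers only by stopping. It would be useful to know which protocols that also choose their queries adaptively can be learned from a number of profiles independent of $n$.
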